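\documentclass{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Harm}{Harm}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Sums of higher powers are hard in three variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
G\"artner, Magron, and Vallentin gave polynomial-time algorithms for weak membership in the cone of sums of squares and for approximating a closest sum of squares. We show that, unless $\mathrm{P}=\mathrm{NP}$, neither result extends to any higher even power, even for ternary forms. Fix $n\geq 3$, an even $k\geq 4$, and $\delta>0$, and let $N$ be the dimension of the space of $n$-variate forms of degree $d$. Given a form of degree $kd$ with mean one on the sphere, it is NP-hard to distinguish whether it is a sum of $k$-th powers or has $L^2$-distance more than $N^{1/2-\delta}$ from all such sums. The exponent $1/2$ is optimal: for every fixed $\epsilon>0$, a closest sum of $k$-th powers of mean one can be found in polynomial time up to an additive $L^2$-error of $\epsilon\sqrt N$.
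\end{abstract}

\maketitle

\section{Introduction}

Let $k$ be an even integer and let $p$ be a form of degree $kd$ in $n$ variables. We study the complexity of the following question.

\smallskip

\textit{Are there forms $q_1,\ldots,q_r$ of degree $d$ with}
\[
p=q_1^k+q_2^k+\cdots+q_r^k\,?
\]

For $k=2$, G\"artner, Magron, and Vallentin \cite{GMV} proved that the weak version of this question can be answered in polynomial time. They also showed how to approximate a closest sum of squares to accuracy $\epsilon$ in time polynomial in $\log(1/\epsilon)$. Their first proof uses an inner ball, an outer ball, and the fact that linear optimization over normalized squares is an eigenvalue problem. The two balls are available for every even $k$. We ask whether the eigenvalue problem can be replaced by something else, at least when the number of variables is fixed and nonnegativity itself is easy to test.

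We write $\R[x]_d$ for the space of forms of degree $d$ in $x=(x_1,\ldots,x_n)$, and
\[
N=N(n,d)=\binom{n+d-1}{d}
\]
for its dimension. As in \cite{GMV}, an input form is given by the full list of its rational coefficients. The \emph{cone of sums of $k$-th powers} is
\[
W=W_{n,d,k}=\{q_1^k+\cdots+q_r^k : r\geq1,\ q_1,\ldots,q_r\in\R[x]_d\}\subseteq\R[x]_{kd}.
\]
It is closed \cite[Theorem~3.6]{Reznick}. We regard forms as functions on the unit sphere $S^{n-1}$. Integrals, the inner product $(\cdot,\cdot)$, and the norms $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ refer to the uniform probability measure. A form $p$ is \emph{normalized} if $\int p=1$, and $\overline W$ is the set of normalized forms in $W$. We put $\one=(x_1^2+\cdots+x_n^2)^{kd/2}$.

Given $p$, a rational $\epsilon>0$, and a norm, the \emph{weak membership problem} asks us to assert correctly either that $p$ is within distance $\epsilon$ of a form in $W$, or that $p$ is within distance $\epsilon$ of a form outside $W$.

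\medskip

Our first theorem is a lower bound.

\begin{theorem}\label{th:hard}
Fix $n\geq3$, an even $k\geq4$, and a rational $\delta\in(0,1/2)$. From a graph $G$ one can compute in polynomial time a degree $d$ and a rational normalized form $p\in\R[x]_{kd}$, positive on the sphere, with the following properties.
\begin{enumerate}
\item If $G$ is $3$-colorable, then every $f\in\R[x]_{kd}$ with $\|f-p\|_2\leq N^{-2k}$ lies in $W$.
\item If $G$ is not $3$-colorable, then $\|f-p\|_2>N^{1/2-\delta}$ for every $f\in W$.
\end{enumerate}
\end{theorem}

Three norms appear in \cite{GMV}: the $L^2$-norm, the apolar norm $\|\cdot\|_a$, and the Euclidean norm $\|\cdot\|$ of the coefficient vector. They satisfy
\begin{equation}\label{eq:norms}
\|f\|_2\leq\|f\|_\infty\leq\|f\|_a\leq\|f\|,
\end{equation}
so both parts of Theorem~\ref{th:hard} hold for each of them. Since $3$-colorability is NP-complete \cite{Karp}, we get the following counterpart of \cite[Theorems~1.1 and~1.2]{GMV}.

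\begin{corollary}\label{cor:hard}
Fix $n,k,\delta$ as in Theorem~\ref{th:hard}, and one of the three norms.
\begin{enumerate}
\item The weak membership problem for $W$ is NP-hard, even for $\epsilon=N^{-2k}$.
\item Given a rational normalized form $p$, it is NP-hard to find a rational form in $\overline W$ whose distance from $p$ exceeds the minimum by at most $N^{1/2-\delta}$.
\end{enumerate}
\end{corollary}

For fixed $n$ and $k$, the $L^2$-diameter of $\overline W$ is $O(\sqrt N)$. Thus any element of $\overline W$ is a closest one up to an error $O(\sqrt N)$, and the corollary says that it is hard to beat this by any power of $N$. Our second theorem shows that it can be beaten by any constant factor.

\begin{theorem}\label{th:scheme}
Fix $n\geq2$ and an even $k\geq2$. Given a rational normalized form $p\in\R[x]_{kd}$ and a rational $\epsilon\in(0,1)$, one can compute a rational form $f\in\overline W$ with
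\[
\|p-f\|_2\leq\min_{g\in\overline W}\|p-g\|_2+\epsilon\sqrt N.
\]
The running time is $2^{(1/\epsilon)^{O(1)}}$ times a polynomial in the input size. The form $f$ is given as a nonnegative combination of $\one$ and $k$-th powers of rational forms.
\end{theorem}

For ternary forms, $\sqrt N$ has order $d$. So a closest normalized sum of fourth powers can be found efficiently up to an $L^2$-error $\epsilon d$ for every fixed $\epsilon$, while the error $d^{1-\delta}$ is NP-hard to achieve for every fixed $\delta>0$.

\subsection{Structure of the paper}

Section~\ref{sec:fine} states the classical results that we use, and Section~\ref{sec:prep} contains four lemmas. Theorem~\ref{th:hard} is proved in Section~\ref{sec:hard}, and Theorem~\ref{th:scheme} in Section~\ref{sec:scheme}.

The idea of the reduction is as follows. If a sum of $k$-th powers is small on a square lattice in the sphere, then so are all its summands. We take the lattice spacing slightly larger than $\pi/d$. Along each row and each column, every $q_l$ is then close to a sine wave whose amplitude stays constant over a long distance. Rows and columns therefore act as wires, and the values of the form near a crossing reveal the joint moments of two amplitudes. For $k\geq4$ these moments can force the amplitudes to differ only in sign. We fit all crossings into a cap of radius $d^{-1}$ times a polynomial in the size of the graph. This localization gives the sharp exponent.

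\subsection{Related work}

The cones $W_{n,d,k}$ are the Waring blenders of Reznick \cite{Reznick}, who described their duals. Kowalczyk and Vill \cite{KV} determined the faces of $W_{2,2,4}$. They also showed that no bound on the number of summands is valid for all degrees when $n\geq3$, and Kowalczyk \cite{Kowalczyk} extended this to $n=2$ and $k\geq4$. The argument in \cite{KV} follows Choi, Dai, Lam, and Reznick \cite{CDLR} in controlling the summands through their behavior on a curve, and our use of prescribed zeros is in the same spirit. These papers do not treat computational complexity.

The closest hardness results that we know let the number of variables grow. For $d=1$ and $k=4$, the cone $W$ is dual to the cone of nonnegative quartics. Hardness then follows from Murty and Kabadi \cite{MK} by polynomial-time duality; see Friedland and Lim \cite{FL}, and Dickinson and Gijben \cite{DG} for the completely positive cone. For fixed $n$ this argument is not available, since nonnegativity can be decided in polynomial time \cite{Renegar}. We know of no earlier hardness result for $W_{n,d,k}$ with $n$ fixed.

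For $n=2$, the dual of $W$ is the cone of positive semidefinite Hankel tensors, whose complexity is the subject of \cite[Question~4]{LQX}. Our reduction needs two families of crossing lines, and we claim no lower bound for binary forms.

Several ingredients are borrowed. Lemma~\ref{lem:correlation} is a version with an inverse polynomial gap of Pitowsky's theorem \cite{Pitowsky} that membership in the correlation polytope is NP-complete. The passage from amplitudes to signs uses the equality case of Clarkson's inequality \cite{Clarkson}. Lemma~\ref{lem:ball} is a crude analogue of Blekherman's inner ball \cite{Blekherman}, and Lemma~\ref{lem:wire} uses the classical cardinal series. The outer loop in Theorem~\ref{th:scheme} is the Frank--Wolfe method with an approximate oracle, as analyzed by Jaggi \cite{Jaggi}.

\section{Fine print of approximation theory and convex optimization}\label{sec:fine}

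Throughout, constants in $O(\cdot)$, and the positive constants $c$ and $C$, depend only on $n$ and $k$. Both $N$ and $\dim\R[x]_{kd}$ have order $d^{n-1}$.

Let $V$ be a rotation-invariant space of continuous functions on a sphere. Its reproducing kernel equals $\dim V$ on the diagonal. Together with $\|f\|_2^2\leq\|f\|_1\|f\|_\infty$, this gives
\begin{equation}\label{eq:nikolskii}
\|f\|_\infty\leq\sqrt{\dim V}\,\|f\|_2,\qquad \|f\|_2\leq\sqrt{\dim V}\,\|f\|_1\qquad(f\in V).
\end{equation}
In particular, every $f\in\overline W$ has $\|f\|_2=O(\sqrt N)$ and $\|f\|_\infty=O(N)$.

A \emph{trigonometric sum of type $\lambda$} is a finite linear combination of the functions $\cos\mu t$ and $\sin\mu t$ with $0\leq\mu\leq\lambda$. We use Bernstein's inequalities \cite[Theorems~6.2.4 and~11.1.2]{Boas}.

\begin{proposition}\label{prop:bernstein}
Let $f$ be a trigonometric sum of type $\lambda$ with $|f|\leq B$ on $\R$. Then $|f'|\leq\lambda B$ on $\R$, and $|f(z)|\leq Be^{\lambda|\im z|}$ for all complex $z$.
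\end{proposition}

By applying linear functionals, the derivative bound extends to sums with values in a normed space. By restricting to great circles, a form $f$ has Lipschitz constant at most $\deg f\cdot\|f\|_\infty$ on the sphere.

The next statement is a special case of \cite[Theorem~4.3.13]{GLS}. The point computed there may lie just outside $K$; one shrinks it slightly towards the origin.

\begin{proposition}\label{prop:gls}
Let $K\subseteq\R^N$ be a compact convex set which contains the unit ball, lies in the ball of a given radius $R$ about the origin, and has a polynomial-time membership test for rational points. Let $\phi$ be the maximum of finitely many given rational affine functions. For rational $\epsilon>0$, one can compute a rational point of $K$ at which $\phi$ is at most $\min_K\phi+\epsilon$, in time polynomial in $N$ and the bit sizes of $R$, $\phi$, and $\epsilon$.
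\end{proposition}

Finally, the integral of a rational form is rational and computable in polynomial time, and $\|f\|\leq2^{N^{O(1)}}\|f\|_2$ on $\R[x]_d$; see \cite[Section~3]{GMV}.

\section{Preparation}\label{sec:prep}

\subsection{An inner ball}

The average of $q^k$ over the $L^2$-unit sphere of $\R[x]_d$ is rotation-invariant. By \eqref{eq:nikolskii}, it equals $a\one$ for some $0<a\leq N^{k/2}$. In particular $\one\in W$.

\begin{lemma}\label{lem:ball}
Let $d$ be even. If $f\in\R[x]_{kd}$ and $\|f\|_2\leq cN^{-3k/2-1}$, then $\one+f\in W$.
\end{lemma}

\begin{proof}
Let $w\in\R[x]_{kd}$ satisfy $(w,q^k)\geq0$ for all $q\in\R[x]_d$. Since $W$ is closed, it suffices to prove $\|w\|_2\leq CN^{3k/2+1}(w,\one)$.

The function $q\mapsto(w,q^k)$ is a nonnegative form of degree $k$ in $N$ variables. Its mean on the unit sphere of $\R[x]_d$ is at most $N^{k/2}(w,\one)$. Such forms lie in a space of dimension at most $N^k$, so by \eqref{eq:nikolskii} its maximum is at most $N^{3k/2}(w,\one)$. Polarization gives
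\[
|(w,q_1\cdots q_k)|\leq B:=CN^{3k/2}(w,\one)
\]
for all complex forms $q_1,\ldots,q_k$ of degree $d$ that are bounded by $1$ on $S^{n-1}$.

Let $j\leq kd$ be even. Since $j$ is a sum of $k$ even numbers between $0$ and $d$, the function $(x_1+\ii x_2)^j$ on the sphere is such a product, and so are its images under $O(n)$. Its real part $h$ lies in the irreducible space $\Harm_j$ of spherical harmonics, and $\|h\|_\infty=1$. Let $w_j$ be the component of $w$ in $\Harm_j$. Averaging over $A\in O(n)$ and using \eqref{eq:nikolskii}, we obtain
\[
B^2\geq\E\,(w_j,h\circ A)^2=\frac{\|w_j\|_2^2\,\|h\|_2^2}{\dim\Harm_j}\geq\frac{\|w_j\|_2^2}{(\dim\Harm_j)^2}.
\]
Hence $\|w\|_2\leq\sum_j\|w_j\|_2\leq B\dim\R[x]_{kd}$.
\end{proof}

\subsection{Trigonometric sums that are small on the integers}

\begin{lemma}\label{lem:wire}
Let $0<\gamma\leq1$, and let $f$ be a trigonometric sum of type $\pi(1+\gamma)$ with values in a normed space. Suppose that $|f|\leq B$ on $\R$ and $|f|\leq\gamma^2B$ on $\Z$. Then
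\[
|f(t)-\sin(\pi t)f(1/2)|\leq C\gamma B(1+|t|)\qquad(t\in\R).
\]
\end{lemma}

\begin{proof}
We may assume that $f$ is scalar and $B=1$. The function $s(z)=\sin(\pi z)/(\pi z)$ satisfies $|s(z)|\leq Ce^{\pi|\im z|}/(1+|z|)$. Therefore
\[
g(z)=\sum_{j\in\Z}f(j)\,s(z-j)\,s(\gamma(z-j))
\]
is entire, agrees with $f$ on $\Z$, and satisfies $|g(z)|\leq C\gamma e^{\pi(1+\gamma)|\im z|}$.

So $h(z)=(f(z)-g(z))/\sin\pi z$ is entire. Outside the discs of radius $1/4$ about the integers we have $|\sin\pi z|\geq ce^{\pi|\im z|}$. By Proposition~\ref{prop:bernstein},
\[
|h(z)|\leq Ce^{\pi\gamma|\im z|}
\]
holds there, and by the maximum principle it holds everywhere. Cauchy's estimate on circles of radius $1/\gamma$ gives $|h'|\leq C\gamma$ on $\R$. Since $f(t)=\sin(\pi t)h(t)+O(\gamma)$ for real $t$, the claim follows.
\end{proof}

\subsection{Weighted Taylor approximation}

The next lemma allows a wire to be much narrower than it is long. The point is that the required degree is $\lambda^2/d_0$, up to a constant, rather than $\lambda$.

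\begin{lemma}\label{lem:taylor}
Let $D\geq4e\lambda^2/d_0$ be a positive integer, and let $P$ be the Taylor polynomial of $\cos\lambda z$ consisting of the terms of degree less than $D$. Then
\[
(1-z^2)^{d_0/2}\,|\cos\lambda z-P(z)|\leq2^{-D}\qquad(-1\leq z\leq1).
\]
\end{lemma}

\begin{proof}
The left side is at most $e^{-d_0z^2/2}(e|\lambda z|/D)^D$. This is largest at $z^2=D/d_0$, where it equals $(e\lambda^2/(Dd_0))^{D/2}$.
\end{proof}

\subsection{Colorings and correlations}

\begin{lemma}\label{lem:correlation}
From a graph $G$ with vertex set $V$ one can compute in polynomial time a rational matrix $\rho\in[-1,1]^{m\times m}$, with $m=3|V|+2$, such that the following holds.
\begin{enumerate}
\item If $G$ is $3$-colorable, there are random vectors $u,v\in\{\pm1\}^m$ with $\rho_{ij}=\E u_iv_j$ for all $i,j$.
\item If there are random vectors $u,v\in\{\pm1\}^m$ with $|\rho_{ij}-\E u_iv_j|\leq cm^{-4}$ for all $i,j$, then $G$ is $3$-colorable.
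\end{enumerate}
\end{lemma}

\begin{proof}
In this proof the indices are $0$, $*$, and the pairs $(a,s)\in V\times\{1,2,3\}$. Two distinct pairs $(a,s)$ and $(b,t)$ are in \emph{conflict} if $a=b$, or if $a,b$ are adjacent and $s=t$. Let $M-1$ be the number of non-edges of $G$, and let $\nu(a)$ be the number of non-edges containing $a$. For $\{0,1\}$-valued variables $X_i$ with $X_0=1$, we prescribe the moments
\[
\E X_*=\frac1M,\qquad \E X_*X_{a,s}=\frac1{3M},\qquad \E X_{a,s}=\frac{1+\nu(a)}{3M},
\]
and, for distinct pairs,
\[
\E X_{a,s}X_{b,t}=
\begin{cases}
0&\text{if the pairs are in conflict},\\
1/(3M)&\text{if there is no conflict and } s=t,\\
1/(6M)&\text{if there is no conflict and } s\neq t.
\end{cases}
\]
Let $\rho_{ij}$ be the value of $\E(2X_i-1)(2X_j-1)$ computed from these numbers. One checks directly that $\rho_{ii}=1$ and $|\rho_{ij}|\leq1$.

(1) Let $\chi$ be a proper coloring. Choose one of the following $M$ options uniformly at random. In the first, put $X_*=1$ and color all vertices by $\chi$. The other options correspond to the non-edges $\{a,b\}$. There, put $X_*=0$ and color only $a$ and $b$, with equal colors if $\chi(a)\neq\chi(b)$ and with different colors otherwise. Finally, permute the three colors at random, and let $X_{a,s}$ indicate that $a$ has color $s$. These variables have the prescribed moments, and we take $u_i=v_i=2X_i-1$.

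(2) Since $\rho_{jj}=1$, we have $\E|u_j-v_j|\leq cm^{-4}$, and so $|\rho_{ij}-\E u_iu_j|\leq2cm^{-4}$. The variables $X_i=(1+u_0u_i)/2$ therefore have the prescribed moments up to an error $2cm^{-4}$. Consider
\[
H=X_*\Big(\sum_{a,s}X_{a,s}-|V|+1\Big)-\sum_{\text{conflicts}}X_{a,s}X_{b,t}.
\]
The prescribed value of $\E H$ is $1/M\geq m^{-2}$, and the absolute values of the coefficients of $H$ sum to $O(m^2)$. If $c$ is small enough, then $H>0$ for some outcome. In that outcome $X_*=1$, and the number of pairs with $X_{a,s}=1$ exceeds the number of conflicts among them by at least $|V|$. Deleting one pair from each conflict leaves a proper coloring.
\end{proof}

\section{Proof of Theorem~\ref{th:hard}}\label{sec:hard}

Let $\rho$ and $m$ be given by Lemma~\ref{lem:correlation}, with the indices renamed $1,\ldots,m$. By adding isolated vertices, we may assume that $m$ exceeds any constant depending on $n$, $k$, and $\delta$.

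\subsection{The construction}

Put
\[
S=(2m)^{5k(k+1)+5},\qquad d_0=S^{\lceil(2n+4k)/\delta\rceil},\qquad D=\frac{200m^4d_0}{S^2},
\]
and
\[
d=d_0+(n+1)D,\qquad\gamma=\frac{d-d_0}{d_0}=\frac{200(n+1)m^4}{S^2},\qquad\kappa=\frac{m^5}{S}.
\]
The integers $S$, $d_0$, $D$, $d$ are even, and $S^{-2}\leq\gamma\leq1$. They are polynomially bounded in $m$, so $me^{-m}$ is smaller than any fixed negative power of $N$.

\smallskip

\emph{Profiles.} Let $\lambda_0=d_0/((2m+1)S)$ and $\vartheta_i=\pi i/(2m+1)$. For $i=1,\ldots,m$ define
\[
\psi_i(z)=\cos^{8m^3}(\lambda_0z-\vartheta_i)+\cos^{8m^3}(\lambda_0z+\vartheta_i).
\]
Modulo $\pi$, the $2m$ numbers $\pm\vartheta_i$ are at least $\pi/(2m+1)$ apart. Also $\cos t\leq e^{-t^2/2}$ for $|t|\leq\pi/2$. Hence, for each $z$, all but at most one of the $2m$ powers above are at most $e^{-m}$.

Each $\psi_i$ is a combination of functions $\cos\lambda z$ with $0\leq\lambda\leq4m^2d_0/S$, whose coefficients have absolute sum at most $2$. We apply Lemma~\ref{lem:taylor}, noting that $64e<200$, and round the Taylor coefficients. This gives, in polynomial time, even rational polynomials $P_i$ of degree less than $D$ with
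\begin{equation}\label{eq:profile}
(1-z^2)^{d_0/2}\,|P_i(z)-\psi_i(z)|\leq e^{-m}\qquad(-1\leq z\leq1).
\end{equation}

\smallskip

\emph{Wires.} Let $U_D$ be the Chebyshev polynomial with $U_D(\cos t)=\sin((D+1)t)/\sin t$, and put
\[
\Phi=\Big(\frac{U_D(x_n)}{D+1}\Big)^{n},\qquad A_1=\im\,(x_n+\ii x_1)^{d_0},\qquad A_2=\im\,(x_n+\ii x_2)^{d_0}.
\]
If $x_n=\cos t$, then
\begin{equation}\label{eq:Phi}
|\Phi|\leq\min\{1,|D\sin t|^{-n}\}\qquad\text{and}\qquad\Phi=1-O(D^2t^2).
\end{equation}
The second estimate holds because $U_D(\cos t)/(D+1)$ is an average of functions $\cos jt$ with $|j|\leq D$. Define
\[
g_i=\Phi A_1P_i(x_2),\qquad h_j=\Phi A_2P_j(x_1)\qquad(1\leq i,j\leq m).
\]
All terms of these polynomials have even degree at most $d$, so on the sphere they are rational forms of degree $d$. Since $|A_1|\leq(1-x_2^2)^{d_0/2}$ and $|A_2|\leq(1-x_1^2)^{d_0/2}$ on the sphere, \eqref{eq:profile} gives
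\begin{equation}\label{eq:wires}
|g_i-\Phi A_1\psi_i(x_2)|\leq e^{-m}|\Phi|,\qquad|h_j-\Phi A_2\psi_j(x_1)|\leq e^{-m}|\Phi|.
\end{equation}
Consequently, at each point of the sphere there are indices $i$ and $j$, which we call \emph{active}, such that
\begin{equation}\label{eq:active}
|g_i|,|h_j|\leq2|\Phi|,\qquad\sum_{i'\neq i}|g_{i'}|+\sum_{j'\neq j}|h_{j'}|\leq6me^{-m}|\Phi|.
\end{equation}

\smallskip

\emph{The form.} Put $\rho_{ij}^{(a)}=\rho_{ij}$ for odd $a$ and $\rho_{ij}^{(a)}=1$ for even $a$, and let
\[
p_\rho=\sum_ig_i^k+\sum_jh_j^k+\sum_{i,j}\sum_{a=1}^{k-1}\binom ka\rho_{ij}^{(a)}g_i^ah_j^{k-a}.
\]
Comparing terms shows that
\begin{equation}\label{eq:size}
|p_\rho|\leq\Big(\sum_i|g_i|+\sum_j|h_j|\Big)^k=O(|\Phi|^k).
\end{equation}
At a point with active indices $i$ and $j$, we get from \eqref{eq:active} that
\begin{equation}\label{eq:local}
p_\rho=\frac{1+\rho_{ij}}2(g_i+h_j)^k+\frac{1-\rho_{ij}}2(g_i-h_j)^k+O(me^{-m}).
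\end{equation}

By \eqref{eq:Phi} and \eqref{eq:size}, we have $\int|p_\rho|=O(D^{-(n-1)})=O(S^{2n-2}/N)$. We set
\[
T=\frac N{S^{2n}},\qquad c_0=1-T\int p_\rho,\qquad p=Tp_\rho+c_0\one.
\]
Then $1/2\leq c_0\leq3/2$. The form $p$ is rational, normalized, and computable in polynomial time. By \eqref{eq:local} it is positive on the sphere.

\subsection{Colorable graphs}

Suppose that $G$ is $3$-colorable, so that $\rho_{ij}=\E u_iv_j$. Consider the random form $q=\sum_iu_ig_i+\sum_jv_jh_j$. At a point with active indices $i$ and $j$,
\[
q^k=(g_i+u_iv_jh_j)^k+O(me^{-m}).
\]
Taking expectations and using \eqref{eq:local} gives $\|p_\rho-\E q^k\|_\infty=O(me^{-m})$. So if $\|f-p\|_2\leq N^{-2k}$, then
\[
f=T\,\E q^k+c_0(\one+f_0)\qquad\text{with}\qquad\|f_0\|_2\leq4N^{-2k}.
\]
As $2k>3k/2+1$ and $N$ is large, Lemma~\ref{lem:ball} shows that $f\in W$. This proves part~(1).

\subsection{Recovering a coloring}

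Suppose that $f=\sum_{l=1}^rq_l^k$ satisfies $\|f-p\|_2\leq N^{1/2-\delta}$. We show that $G$ is $3$-colorable, which proves part~(2). By \eqref{eq:nikolskii}, we have $\|f-p\|_\infty=O(N^{1-\delta})$. Since $N^\delta\geq d_0^\delta\geq S^{2n+4k}$, it follows that
\[
\|f/T-p_\rho\|_\infty=O(S^{-4k})=O(\gamma^{2k}).
\]

We introduce coordinates $(\xi,\eta)\in\R^2$ by
\[
x(\xi,\eta)=(\sin\theta\cos\varphi,\ \sin\varphi,\ 0,\ldots,0,\ \cos\theta\cos\varphi),\qquad\theta=\frac{\pi\xi}{d_0},\quad\varphi=\frac{\pi\eta}{d_0}.
\]
Equip $\R^r$ with the $\ell^k$-norm $|\cdot|_k$, and put
\[
Q(\xi,\eta)=T^{-1/k}\big(q_l(x(\xi,\eta))\big)_{l=1}^r.
\]
In each variable, $Q$ is a trigonometric sum of type $\pi d/d_0=\pi(1+\gamma)$. Moreover,
\begin{equation}\label{eq:Q}
|Q(\xi,\eta)|_k^k=p_\rho(x(\xi,\eta))+O(\gamma^{2k}).
\end{equation}
In particular $|Q|_k=O(1)$ everywhere. Vector-valued error terms below are measured in $|\cdot|_k$, and no constant depends on $r$.

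\smallskip

\emph{Step 1: $Q$ is small on $\Z^2$.} The numbers $x_n+\ii x_2$ and $\pm\cos\varphi+\ii\sin\varphi$ lie in the unit disc. If $\pm$ is the sign of $\cos\theta$, they differ by at most $1-|\cos\theta|\leq\sin^2\theta$. As $d_0$ is even, we obtain
\begin{equation}\label{eq:A}
A_1=\cos^{d_0}\varphi\,\sin\pi\xi,\qquad|A_2\mp\sin\pi\eta|\leq d_0\sin^2\theta.
\end{equation}
Since $1-x_n^2\geq\sin^2\theta$, the bound \eqref{eq:Phi} gives $|\Phi|\sin^2\theta\leq D^{-2}$. At a point of $\Z^2$ we therefore have $A_1=0$ and $|\Phi A_2|\leq d_0/D^2\leq S^{-4}\leq\gamma^2$. By \eqref{eq:wires}, \eqref{eq:size}, and \eqref{eq:Q}, this implies $|Q|_k=O(\gamma^2)$ on $\Z^2$.

\smallskip

\emph{Step 2: rows and columns carry constant amplitudes.} Put
\[
a_i=Q(1/2,iS),\qquad b_j=Q(jS,1/2).
\]
These vectors have norm $O(1)$. We apply Lemma~\ref{lem:wire} to the row $\eta=iS$ and to the column $\xi=jS$. Since $\gamma mS=O(\kappa)$ and $S$ is even, we get for $|s|,|t|\leq1$ that
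\[
Q(jS+s,iS)=\sin(\pi s)a_i+O(\kappa),\qquad Q(jS,iS+t)=\sin(\pi t)b_j+O(\kappa).
\]
Applying Proposition~\ref{prop:bernstein} in each variable gives $|\partial_\xi\partial_\eta Q|_k=O(1)$. Together with Step~1, this yields
\begin{equation}\label{eq:crossing}
Q(jS+s,iS+t)=\sin(\pi s)a_i+\sin(\pi t)b_j+O(\kappa+|st|).
\end{equation}

\smallskip

\emph{Step 3: the crossings determine norms.} At the point $x(jS+s,iS+t)$ with $|s|,|t|\leq1$, both $\theta$ and $\varphi$ are $O(mS/d_0)$. Hence
\[
\lambda_0x_2=\vartheta_i+O\Big(\frac1{mS}\Big),\qquad\lambda_0x_1=\vartheta_j+O\Big(\frac1{mS}\Big).
\]
So $i$ and $j$ are active, and $\psi_i(x_2)$ and $\psi_j(x_1)$ are $1+O(\kappa)$. Also $\Phi=1+O(\kappa)$ by \eqref{eq:Phi}. From \eqref{eq:wires} and \eqref{eq:A} we get
\[
g_i=\sin\pi s+O(\kappa),\qquad h_j=\sin\pi t+O(\kappa).
\]

Let $\tau=\kappa^{1/(k+1)}$. We compare \eqref{eq:crossing} with \eqref{eq:Q} and \eqref{eq:local} at $(s,t)=(\tau,0)$, $(0,\tau)$, and $(\tau,\pm\tau)$, and divide by $\sin^k\pi\tau$. All errors become $O(\tau+\kappa/\tau^k)=O(\tau)$. So, for all $i$ and $j$,
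\begin{equation}\label{eq:moments}
\begin{gathered}
|a_i|_k^k=1+O(\tau),\qquad|b_j|_k^k=1+O(\tau),\\
|a_i\pm b_j|_k^k=2^{k-1}(1\pm\rho_{ij})+O(\tau).
\end{gathered}
\end{equation}

\smallskip

\emph{Step 4: rounding to signs.} For real $\alpha$ and $\beta$, put $y=(|\alpha|+|\beta|)/2$ and $z=(|\alpha|-|\beta|)/2$. Then
\begin{align*}
2^{k-1}(\alpha^k+\beta^k)-(\alpha+\beta)^k-(\alpha-\beta)^k
&=2^k\sum_{\substack{2\leq\nu\leq k-2\\ \nu\text{ even}}}\binom k\nu y^{k-\nu}z^\nu\\
&\geq(|\alpha|-|\beta|)^k.
\end{align*}
The inequality holds because $y\geq|z|$ and the sum is nonempty. For $k=2$ the sum is empty, and this is where the argument fails for squares.

We apply the inequality to the coordinates of $a_i$ and $b_j$ and add. By \eqref{eq:moments},
\[
\sum_l\big(|a_{i,l}|-|b_{j,l}|\big)^k=O(\tau)\qquad\text{for all }i,j.
\]
Let $w=(|a_{1,l}|)_l$. By the triangle inequality, each of the vectors $(|a_{i,l}|)_l$ and $(|b_{j,l}|)_l$ is within $O(\tau^{1/k})$ of $w$. By the choice of $S$, we have $\tau^{1/k}\leq m^{-5}$.

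Now choose $l$ at random with probability $w_l^k/|w|_k^k$. Let $u_i$ and $v_j$ be the signs of $a_{i,l}$ and $b_{j,l}$, counting $0$ as positive. Since $|w|_k^k=1+O(\tau)$,
\[
|a_i+b_j|_k^k=2^k\Pr[u_i=v_j]+O(m^{-5})=2^{k-1}(1+\E u_iv_j)+O(m^{-5}).
\]
With \eqref{eq:moments}, this gives $\rho_{ij}=\E u_iv_j+O(m^{-5})$ for all $i$ and $j$. As $m$ is large, $G$ is $3$-colorable by Lemma~\ref{lem:correlation}. \qed

\section{Proof of Theorem~\ref{th:scheme}}\label{sec:scheme}

We first treat linear optimization. At the scale $\epsilon\sqrt N$, a linear objective depends only on a number of values of $q$ that is independent of $d$.

\begin{lemma}\label{lem:oracle}
Given a rational $w\in\R[x]_{kd}$ with $\int w=0$ and a rational $\epsilon\in(0,1)$, one can compute a rational $q\in\R[x]_d$ with $\int q^k\leq1$ such that $s=q^k+(1-\int q^k)\one$ satisfies
\[
(w,s)\geq\max_{g\in\overline W}(w,g)-\epsilon\sqrt N\,\|w\|_2.
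\]
The running time is $2^{(1/\epsilon)^{O(1)}}$ times a polynomial in the input size. The bit size of $q$ is polynomial in $d$ and $1/\epsilon$, independently of $w$.
\end{lemma}

\begin{proof}
We may assume that $\epsilon$ is the reciprocal of a large integer, and it suffices to achieve the error $O(\epsilon\sqrt N\|w\|_2)$. In the analysis we scale $w$ so that $\|w\|_2=1$. Let $K=\{q\in\R[x]_d:\int q^k\leq1\}$. Because $(w,\one)=0$, our task is to maximize $(w,q^k)$ over $K$. By \eqref{eq:nikolskii}, we have $\|w\|_\infty=O(\sqrt N)$ and $\|q\|_\infty=O(N^{1/k})$ for $q\in K$.

Put $\beta=\epsilon^3$. Compute a set of rational points $z_i$ on the sphere that is $\beta/d$-dense and $\beta/(4d)$-separated. This can be done by greedy selection from the stereographic image of a fine grid. The Voronoi cell of $z_i$ has diameter at most $2\beta/d$ and measure $\mu_i\geq c\beta^{n-1}/N$.

Let $I$ be the set of indices with $|w(z_i)|\geq\epsilon\sqrt N$, and let $\Omega$ be the union of their cells. The form $w$ varies by $O(\beta\sqrt N)$ on each cell. So $|w|\geq\epsilon\sqrt N/2$ on $\Omega$, and $|w|\leq2\epsilon\sqrt N$ elsewhere. Hence $\Omega$ has measure at most $4/(\epsilon^2N)$, and
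\[
|I|=O(\epsilon^{-2}\beta^{-(n-1)}).
\]
For $q\in K$, the form $wq^k$ varies by $O(\beta N^{3/2})$ on each cell. Splitting the integral into $\Omega$ and its complement gives
\[
(w,q^k)=\sum_{i\in I}\mu_iw(z_i)q(z_i)^k+O(\epsilon\sqrt N).
\]
If each $q(z_i)$ changes by $O(\beta N^{1/k})$, then the sum changes by $O(\beta\epsilon^{-2}\sqrt N)=O(\epsilon\sqrt N)$.

Let $y$ run through a rational grid of mesh $\Theta(\beta N^{1/k})$ in the cube $[-CN^{1/k},CN^{1/k}]^I$. The grid has $(C/\beta)^{|I|}$ points. For each $y$, minimize $\max_{i\in I}|q(z_i)-y_i|$ over $K$ up to an error $O(\beta N^{1/k})$. Proposition~\ref{prop:gls} applies, by \eqref{eq:norms} and the last paragraph of Section~\ref{sec:fine}. If $I$ is empty, take $q=0$.

One of the resulting forms agrees with an optimal form at all $z_i$, $i\in I$, up to $O(\beta N^{1/k})$. So we return the candidate with the largest value of $(w,q^k)$. Each candidate is computed from $y$ and the points $z_i$ alone, which gives the bound on its bit size.
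\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:scheme}]
Let $\Delta$ be the $L^2$-distance from $p$ to $\overline W$, and let $R=O(\sqrt N)$ be the diameter of $\overline W$. Put $\epsilon'=c\epsilon^2$ for a small rational constant $c$, and start with $f_0=\one$. Given $f_t$, apply Lemma~\ref{lem:oracle} to $w=p-f_t$ with accuracy $\epsilon'$. This gives $s_t\in\overline W$, and we set
\[
f_{t+1}=(1-\alpha_t)f_t+\alpha_ts_t,\qquad\alpha_t=\frac2{t+2}.
\]
We have $\|p-f_t\|_2\leq\Delta+R$. If $g$ is the point of $\overline W$ closest to $p$, then
\[
2(p-f_t,g-f_t)\geq\|p-f_t\|_2^2-\Delta^2.
\]
Expanding $\|p-f_{t+1}\|_2^2$ now shows that the numbers
\[
E_t=\|p-f_t\|_2^2-\Delta^2-2\epsilon'\sqrt N(\Delta+R)
\]
satisfy $E_{t+1}\leq(1-\alpha_t)E_t+\alpha_t^2R^2$. By induction, $E_t\leq4R^2/(t+2)$ for $t\geq1$. For $t=\lceil1/\epsilon'\rceil$ we obtain
\[
\|p-f_t\|_2^2\leq\Delta^2+2\epsilon'\sqrt N\Delta+O(\epsilon'N)\leq(\Delta+\epsilon\sqrt N)^2.
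\]
The bit sizes of the $s_t$ are polynomial in $d$ and $1/\epsilon$, so the running time is as claimed.
\end{proof}

\end{document}
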